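# Inapproximability of Nash Equilibrium in Polymatrix Games up to 1/8

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for every constant $\epsilon<1/8$, finding an $\epsilon$-approximate Nash equilibrium is PPAD-complete for polymatrix games with payoffs in $[0,1]$. The number of actions and the incoming degree are bounded by a large absolute constant. The best previously published bound, for any number of actions, was $\epsilon<0.088$.

For games with a large constant number of actions and bounded total degree, we obtain hardness for every $\epsilon<1/9$. For well-supported equilibria of such games we obtain it for every $\epsilon<\sqrt2-1$, where the previous bound was $1/3$. We also show that above $1/8$, no long feed-forward arrangement of players can reliably transmit a bit.

## 1 Introduction

Every finite game has a Nash equilibrium [Nas51], but computing one is PPAD-complete [DGP09, CDT09]. With many players, even a constant additive error does not make the problem tractable: Rubinstein [Rub18] proved that for some small unspecified $\epsilon>0$, finding an $\epsilon$-approximate Nash equilibrium ($\epsilon$-ANE) is PPAD-complete. *How large can this constant be?*

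We study this question for games that have both of the following concise representations.

**Polymatrix games** A player's payoff is a sum of terms, each depending on her own action and the action of one other player. Throughout, every player's total payoff lies in $[0,1]$.

**Graphical games** There is an edge from $i$ to $j$ when the payoff of $j$ depends on the action of $i$. The *incoming degree* of a player counts her incoming edges, and her *total degree* counts all her edges.

The best published answer is due to Deligkas, Fearnley, Hollender and Melissourgos [DFHM24]. They prove hardness of $\epsilon$-ANE for $\epsilon<2\sqrt{73}-17\approx0.088$, and of $\epsilon$-Well Supported Nash Equilibrium ($\epsilon$-WSNE) for $\epsilon<1/3$. They leave both thresholds for general polymatrix games open.

### Our results

**Theorem 1.** *There is an absolute constant $m$ such that for every constant $0<\epsilon<1/8$, finding an $\epsilon$-ANE is* PPAD*-complete for polymatrix games with at most $m$ actions per player and incoming degree at most $m$.*

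In these games some players influence polynomially many others. A slightly smaller $\epsilon$ lets us bound the total degree.

**Theorem 2.** *For every constant $0<\epsilon<1/9$ there is a constant $m$ such that finding an $\epsilon$-ANE is* PPAD*-complete for polymatrix games with at most $m$ actions per player and total degree at most $m$.*

For two actions, a $1/3$-WSNE can be found in polynomial time [DFHM24]. With more actions, hardness continues past this point.

**Theorem 3.** *For every constant $0<\epsilon<\sqrt2-1\approx0.414$ there is a constant $m$ such that finding an $\epsilon$-WSNE is* PPAD*-complete for polymatrix games with at most $m$ actions per player and total degree at most $m$.*

The constant $1/8$ is the limit for any reduction that relies on a composable acyclic gadget for copying a bit (Section 9). We do not claim that the problem is easy above $1/8$.

The games of [Rub18, DFHM24] are bipartite, with two actions and degree 3. Ours need not be bipartite, and our constants $m$ are very large. We do not improve the bound $0.088$ for two-action games.

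### 1.1 Related works

We reduce from the PURE-CIRCUIT problem of [DFHM24], and follow that paper in restoring a weak signal with a chain of two-action players. Our reduction is unconditional. In particular, it does not use the PCP for PPAD conjecture [BPR16].

**Approximation algorithms** A $(1/2+\delta)$-ANE of any polymatrix game can be found in polynomial time [DFSS17]. For two actions, Kanellopoulos and Melissourgos [KM26] find a $0.191$-ANE.

**Graphical games** Without the polymatrix restriction, hardness is known for all $\epsilon<1/2$ [DFHM23]. Those games use payoffs that are not sums of pairwise terms.

**Many copies of one instance** We build many copies of a hard instance and show that one of them is solved. This strategy is inspired by lower bounds for sparse correlated equilibria, which place copies along the histories of a repeated game [FGK23, PR24] or at several scales [ADF+26]. Our mechanism differs: the failure of a gate in one copy is what makes the gates of another copy work.

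## 2 Proof overview

PURE-CIRCUIT has Boolean gates and a PURIFY gate, which must produce a definite bit even from an ambiguous input. Three-action players implement the Boolean gates for all $\epsilon<1/8$ (Section 4). The difficulty is PURIFY, and we do not construct a gadget that always implements it.

**A tree of copies** We give each troublesome gate a private copy of the whole instance, and repeat this to a constant depth $H$. Each root-to-leaf path of $H$ gates shares a gadget. The gadget has to serve a gate only when it has failed all the earlier gates on the path. If it cannot fail all $H$ of them, then some copy is solved (Section 5).

**Why the gadget cannot always fail** If it fails at every level, then one of its states looks similar to many others. Ramsey's theorem extracts a large family of these states, each of which favors its own action. A small advantage *grows* when passed through players with many actions, because a mixed strategy cannot put noticeable weight on many competing actions at once. Eventually the states become distinguishable, a contradiction (Section 6).

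For Theorem 1 we use this argument twice. It first provides comparators that resolve a gap of $0.301$ (Section 7). With their help it then provides PURIFY (Section 8).

## 3 Preliminaries

### 3.1 Equilibria, forms and selectors

Fix the mixed strategies of the other players. The *regret* of an action is the best expected payoff minus that action's expected payoff. In an $\epsilon$-ANE, each player's expected regret is at most $\epsilon$. In an $\epsilon$-WSNE, each action played with positive probability has regret at most $\epsilon$. We call a strategy *valid* if it meets the condition under consideration. Both problems belong to PPAD, since finding an exact equilibrium of a polymatrix game does [EY10].

A *form* is a rational affine function of mixed strategies that always takes values in $[0,1]$. The *selector* for a list of forms is a new player with one action per form, whose payoff for that action is the form. We write $S(A)$ for the probability that selector $S$ assigns to an action or set of actions $A$. This is again a form. A collection of selectors is a polymatrix game with payoffs in $[0,1]$.

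We treat three settings in parallel, one for each theorem.

| Setting | Solution concept | $P$ | $\tau$ |
|---|---|---|---|
| (A) | $\epsilon$-ANE, $\epsilon<1/8$ | a rational in $(3/4,1)$ with $(1-P)(2P-1)>\epsilon$ | $3/4$ |
| (B) | $\epsilon$-ANE, $\epsilon<1/9$ | $5/6$ | $2/3$ |
| (C) | $\epsilon$-WSNE, $2/5\le\epsilon<\sqrt2-1$ | $1$ | a rational in $\left(\frac{1+\epsilon}{2},\frac1{1+\epsilon}\right)$ |

Assuming $\epsilon\ge2/5$ in (C) loses nothing, since hardness passes to smaller $\epsilon$. Put $\lambda=(1-\tau)P/\tau$. Then $\lambda=5/12$ in (B), and $\epsilon<\lambda<1/2$ in (C).

A *wire* is a player with actions $0$ and $1$, identified with her probability $x$ of playing $1$. Its *value* is $1$ if $x\ge P$, is $0$ if $x\le1-P$, and is $\bot$ otherwise.

### 3.2 The PURE-CIRCUIT problem

An instance consists of nodes and gates, possibly forming cycles. Each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

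- NOT maps $0$ to $1$ and $1$ to $0$.
- AND outputs $1$ if both inputs are $1$, and outputs $0$ if at least one input is $0$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Outputs are otherwise unconstrained.

**Theorem** ([DFHM24, Corollary 2.3]). PURE-CIRCUIT *is* PPAD*-complete, even when every node is the input of exactly one gate.*

## 4 Boolean gates

**Lemma 1.** *In each setting, a constant number of selectors with at most three actions implement:*

1. *an* amplifier *for any form $\varphi$: a wire with value $1$ if $\varphi\ge\tau$, and value $0$ if $\varphi\le1-\tau$;*
2. *the* NOT *and* AND *gates on wires.*

*Proof.* For the amplifier, take a wire with payoff $\varphi$ for action $1$ and payoff $1-\varphi$ for action $0$. In (C) this suffices, since $2\tau-1>\epsilon$.

In (A) and (B), if $\varphi\ge c>1/2$, the wire plays $1$ with probability at least
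$$f(c)=1-\frac{\epsilon}{2c-1}.$$
The function $f$ is increasing. We have $(1-c)(2c-1)>\epsilon$ at $c=\tau$ and $c=P$, and hence on $[\tau,P]$ by concavity. So $f(c)-c$ is bounded below by a positive constant on this interval. A constant-length chain of such wires therefore raises the lower bound from $\tau$ to $P$. The case $\varphi\le1-\tau$ is symmetric.

NOT is an amplifier for $1-x$.

For AND on wires $x,y$, put $q=1-P$ and $v_0=1/2$. Let $v_{k+1}$ be the probability of the first action of a selector with payoffs
$$v_k,\qquad 1-x,\qquad 1-y.$$
In (C), $v_1=1$ when $x=y=1$, and $v_1=0$ when an input is $0$, because the relevant payoff gap is $1/2>\epsilon$.

In (A) and (B), let $c\ge 1/2$.

- If $x,y\ge P$ and $v_k\ge c$, then $v_{k+1}\ge1-\epsilon/(c-q)$.
- If $\min(x,y)\le q$ and $v_k\le1-c$, then $v_{k+1}\le\epsilon/(c-q)$.

Now $(1-c)(c-q)>\epsilon$ at $c=1/2$ and $c=\tau$, and hence between them. So a constant number of steps raises $c$ from $1/2$ to at least $\tau$. In every setting we finish with an amplifier. □

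We also obtain constant wires and copies of wires (by amplifiers), and OR gates (by De Morgan's law).

## 5 Eliminating a gate with a tree of copies

### 5.1 Networks

A *gate type* consists of finitely many intervals $I_b\subseteq[0,1]$ and an interval $O\subseteq[0,1]$, all with rational endpoints. A gate of this type has an input form $x$ and an output wire $o_b$ for each $b$. It is *satisfied* if

- whenever $x\in I_b$, the wire $o_b$ has value $1$; and
- if $x\in O$, some $o_b$ has value $0$.

We use two kinds of gates.

**Splitter** Here $I_0=[0,1-P]$, $I_1=[P,1]$ and $O=[0,1]$. The input is a wire.

**Comparator** For $a\in\{0,0.001,\dots,0.699\}$, there is a single interval $I=[a+0.301,1]$, and $O=[0,a]$.

A *network* consists of selectors and gates. The output wires of gates have no payoffs, but forms may depend on them. For a set $\mathcal B$ of gate types, $\mathrm{NET}(\mathcal B)$ is the following problem: given a network with gates of types in $\mathcal B$, find a profile in which all selectors are valid and all gates are satisfied. Thus $\mathrm{NET}(\emptyset)$ is our equilibrium problem.

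### 5.2 Gadgets and tests

A *gadget* is a fixed finite acyclic collection of selectors that read inputs $x_1,\dots,x_H\in[0,1]$. A *state* of the gadget consists of values for the inputs and valid strategies for all its selectors.

A *test* is a triple $(\varphi,\alpha,\beta)$, where $\varphi$ is a form in the state and $\alpha<\beta$. It *accepts* a state $z$ if $\varphi(z)\ge\beta$, and *rejects* $z$ if $\varphi(z)\le\alpha$. We use only tests that can be implemented by a wire with value $1$ on acceptance and value $0$ on rejection:

- The *standard tests* $(\varphi,1-\tau,\tau)$ and $(\varphi,\lambda,P)$ are amplifiers for $\varphi$ and $(\tau/P)\varphi$, respectively.
- The tests $(\varphi,a,a+0.301)$ are comparators, and may be used when $\mathcal B$ contains them.

Fix a finite set of tests. Two states are *close* if no test accepts one and rejects the other. Closeness is reflexive and symmetric.

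Fix also a gate type $\Gamma$, with intervals $I_b$ and $O$. Let $Z_0$ be the set of all states. For $1\le j\le H$, let $Z_j$ consist of the states $z\in Z_{j-1}$ such that

1. $x_j(z)\in O$; and
2. for every $b$, the state $z$ is close to some $z'\in Z_{j-1}$ with $x_j(z')\in I_b$.

Informally, $Z_j$ contains the states in which the gadget has failed the first $j$ gates.

### 5.3 The reduction

**Lemma 2.** *Suppose that some gadget and some tests available over $\mathcal B$ give $Z_H=\emptyset$. Then $\mathrm{NET}(\mathcal B\cup\{\Gamma\})$ reduces in polynomial time to $\mathrm{NET}(\mathcal B)$. If $\Gamma$ is the splitter and $\mathcal B=\emptyset$, the reduction preserves bounded total degree.*

*Proof.* **Recognizing states.** For a state $z'$, form the AND of the wires of all tests that accept $z'$ and the negated wires of all tests that reject $z'$. Only finitely many distinct conjunctions arise in this way. Let $R_{j,b}$ be the OR of the conjunctions arising from states $z'\in Z_{j-1}$ with $x_j(z')\in I_b$. An empty AND is $1$, and an empty OR is $0$.

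These are fixed formulas, independent of the instance, and we implement them by Lemma 1. When the gadget is in state $z$, they have two properties.

(i) If $z\in Z_{j-1}$ and $x_j(z)\in I_b$, then $R_{j,b}$ has value $1$, because the conjunction for $z$ itself has value $1$.

(ii) If $z\in Z_{j-1}\setminus Z_j$ and $x_j(z)\in O$, then some $R_{j,b}$ has value $0$. Indeed, for some $b$, the state $z$ is close to none of the states defining $R_{j,b}$. Each conjunction in that formula therefore contains a literal of value $0$.

**Construction.** Let $\mathcal N$ be the given network and $G$ its set of $\Gamma$-gates. We may assume $G\neq\emptyset$. For every sequence $\sigma\in G^{j}$ with $0\le j<H$, make a copy $\mathcal N_\sigma$ of $\mathcal N$. The sequence $(\sigma,g)$ names the gate $g$ of $\mathcal N_\sigma$.

Call a sequence $(g_1,\dots,g_H)$ a *leaf*. For each leaf, add a copy of the gadget, its tests, and its formulas $R_{j,b}$. Its input $x_j$ is the input form of the gate $(g_1,\dots,g_j)$.

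Finally, remove all the $\Gamma$-gates. The output wire $o_b$ of the gate $(g_1,\dots,g_j)$ becomes the AND of $R_{j,b}$ over all leaves extending $(g_1,\dots,g_j)$, computed by a binary tree. Since $H$ is constant, the new network has polynomial size.

**Decoding.** Take any solution of the new network. Call a sequence of length $j$ *stuck* if the gadget of every leaf extending it has its state in $Z_j$. The empty sequence is stuck. No leaf is stuck, since $Z_H=\emptyset$. Hence there is a stuck sequence $\sigma$, of some length $j-1<H$, such that no $(\sigma,g)$ is stuck.

Consider a gate $(\sigma,g)$ with input $x$. All leaves extending it have states in $Z_{j-1}$.

- If $x\in I_b$, then (i) applies at all these leaves, so $o_b$ has value $1$.
- If $x\in O$, then (ii) applies at some leaf, because $(\sigma,g)$ is not stuck. So some $o_b$ has value $0$.

Thus all $\Gamma$-gates of $\mathcal N_\sigma$ are satisfied, and the restriction of the profile to $\mathcal N_\sigma$ solves $\mathcal N$. We find such a copy by checking all of them.

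**Degree.** Only the inputs of the removed gates acquire unboundedly many readers. For a splitter, distribute the input wire through a binary tree of amplifiers, giving each leaf its own copy. If the original wire lies in $I_b$, so does every copy. Since $O=[0,1]$, the decoding argument is unchanged. □

## 6 The selector gadget

All our applications use the following gadget, for a suitable $H$. Let
$$\Phi_0=\{x_i,\ 1-x_i: i\in[H]\}\ \cup\ \left\{\tfrac{1+x_j-x_i}{2}: i\ne j\right\}.$$
For $r=1,\dots,11$, layer $r$ contains a selector for every nonempty subset of $\Phi_{r-1}$. The set $\Phi_r$ consists of the forms $S(A)$, where $S$ is in layer $r$ and $A$ is a set of its actions.

The forms in $\Phi_0\cup\dots\cup\Phi_{11}$ are the *probes*. We always include both standard tests for every probe. Hence, for close states $z,z'$ and any probe $\varphi$,
$$\varphi(z)\ge\tau\ \Rightarrow\ \varphi(z')>1-\tau,\qquad\qquad \varphi(z)\ge P\ \Rightarrow\ \varphi(z')>\lambda. \tag{1}$$

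An indexed family of states $(z_k)$ has *margin* $\gamma$ with respect to forms $(\varphi_k)$ if
$$\varphi_k(z_k)\ge\varphi_l(z_k)+\gamma\qquad\text{for all }l\ne k.$$
Set $d=0.15$ in (A) and (B). In (C), fix any $d\in(\epsilon,\lambda)$.

**Lemma 3** (Pruning). *Let $\psi_1,\dots,\psi_K$ be the probabilities of disjoint sets of actions of one selector. Suppose $\psi_k(z_k)\ge\mu$ for all $k$, and let $0<\gamma<\mu$. Then some subfamily of size at least $K/(1+2/(\mu-\gamma))$ has margin $\gamma$ with respect to the $\psi_k$.*

*Proof.* For $l\ne k$, draw an edge $k\to l$ if $\psi_l(z_k)>\mu-\gamma$. Every out-degree is at most $1/(\mu-\gamma)$. The underlying undirected graph therefore has average degree at most $2/(\mu-\gamma)$, and so has an independent set of the stated size. This set is the required subfamily. □

**Lemma 4** (Growing the margin). *For every $K'$ there is $K$, independent of $H$, with the following property. Suppose $K$ states have margin $d$ with respect to forms in $\Phi_r$, where $r\le6$. Then there are $K'$ of these states, and a selector $S$ in a layer at most $r+5$ with distinct actions $a_k$, such that in state $z_k$*
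$$S(a_k)\ge 3/4\ \text{ in (A) and (B)},\qquad S(a_k)=1\ \text{ in (C)}.$$

*Proof.* Suppose a family has margin $\gamma$, and let $S$ be the selector for its forms. In state $z_k$, every action other than the $k$-th has regret at least $\gamma$. In (C) we are done, since $d>\epsilon$.

In (A) and (B), $S$ plays its $k$-th action in state $z_k$ with probability at least $1-1/(8\gamma)$. By Lemma 3, a constant fraction of the family has any prescribed smaller margin with respect to these probabilities. We repeat the step as follows.

| Selector | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Incoming margin | $3/20$ | $4/25$ | $1/5$ | $1/3$ | $1/2$ |
| Probability of own action, at least | $1/6$ | $7/32$ | $3/8$ | $5/8$ | $3/4$ |

Each margin after the first is strictly smaller than the preceding probability. The four prunings lose only a constant factor in the size of the family. □

Say that a state $y$ is *near* $z$ if some state is close to both. In particular, close states are near.

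**Lemma 5.** *There is a constant $K_0$, independent of $H$, such that for every state $z$ and $r\in\{0,1\}$, no family of $K_0$ states near $z$ has margin $d$ with respect to forms in $\Phi_r$. In (A) and (B), $K_0$ is an absolute constant.*

*Proof.* Put $\mu=1/4$ in (A) and (B), and $\mu=\lambda$ in (C). Then $\mu>d$. By (1), an action with the probability guaranteed by Lemma 4 has probability greater than $\mu$ in every close state.

Suppose that a sufficiently large family $(z_k)$ contradicts the statement. Let $z'_k$ be close to both $z_k$ and $z$. Apply Lemma 4 to $(z_k)$. On a large subfamily, the resulting selector gives its action $a_k$ probability greater than $\mu$ in state $z'_k$. By Lemma 3, a large subfamily of $(z'_k)$ has margin $d$, with respect to forms from a single layer at most $6$.

Apply Lemma 4 to this subfamily, with $K'>1/\mu$. Every $z'_k$ is close to $z$. So in state $z$, one selector gives probability greater than $\mu$ to each of $K'$ distinct actions, which is impossible. □

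We will also use Ramsey's theorem [Ram30]. For all $c,t,n$ there is $H$ such that every $c$-coloring of the $t$-element subsets of $[H]$ has an $n$-element set whose $t$-element subsets all have the same color.

## 7 From comparators to selectors

**Proposition 1.** *In setting (A), there is an absolute constant $H$ such that, for every comparator type, the selector gadget with its standard tests has $Z_H=\emptyset$.*

*Proof.* Suppose $z\in Z_H$. For each $j$ we have $z\in Z_j$, so there is a state $z^j\in Z_{j-1}$ close to $z$ with
$$x_j(z^j)\ge a+0.301,\qquad x_i(z^j)\le a\quad\text{for all } i<j.$$

Partition $[0,1]$ into 1000 intervals of length $0.001$. Color a pair $i<j$ by the two intervals containing $x_i(z^j)$ and $x_j(z^i)$. For large enough $H$, there is a homogeneous set
$$i_1<j_1<i_2<j_2<\dots<i_{K_0}<j_{K_0}.$$
Define
$$z_k=z^{j_k},\qquad \varphi_k=\frac{1+x_{j_k}-x_{i_k}}2\in\Phi_0 .$$

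Then $\varphi_k(z_k)\ge1.301/2$. For $l\ne k$, the indices $i_l$ and $j_l$ lie on the same side of $j_k$. By homogeneity, the corresponding inputs of $z_k$ differ by at most $0.001$, so $\varphi_l(z_k)\le1.001/2$. The family therefore has margin $0.15$, contradicting Lemma 5. □

## 8 From PURE-CIRCUIT to Nash equilibrium

In (B) and (C) we continue to use only the standard tests. In (A) we add all comparator tests on all probes. Close states in (A) then satisfy
$$|\varphi(z)-\varphi(z')|<0.302\qquad\text{for every probe }\varphi. \tag{2}$$
Indeed, if the difference were at least $0.302$, rounding the smaller value up to a multiple of $0.001$ would give a comparator that rejects one state and accepts the other.

**Proposition 2.** *In each setting there is a constant $H$ such that $Z_H=\emptyset$ for the splitter. In (A) and (B), $H$ is an absolute constant.*

The proof occupies the next two subsections. Suppose $z\in Z_H$.

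### 8.1 A homogeneous family of states

Let $y\in Z_j$ and $i\le j$. Then $y$ is close to a state with $x_i\ge P$ and to a state with $1-x_i\ge P$. By (1) and (2),
$$\max\{x_i(y),\,1-x_i(y)\}<\begin{cases}0.552&\text{in (A)},\\ 7/12&\text{in (B)},\\ 1-\lambda&\text{in (C)}.\end{cases} \tag{3}$$
Put $\theta=0.6$ in (A), $\theta=2/3$ in (B), and $\theta=1-d$ in (C). The bound in (3) is at most $\theta$, and $\theta\le P-d$.

For every $j$, choose $B^j\in Z_{j-1}$ close to $z$ with $x_j(B^j)\ge P$. For every $i<j$ we have $B^j\in Z_i$. So we can choose $A^{ij}\in Z_{i-1}$ close to $B^j$ with $1-x_i(A^{ij})\ge P$. All these states are near $z$.

Partition $[0,1]$ into *cells*. In (A) the cells are $[0,0.001],(0.001,0.002],\dots,(0.999,1]$. In (B) and (C) they are $[0,\theta]$ and $(\theta,1]$. Color a triple $i<j<l$ by the two cells containing
$$x_l(B^j)\qquad\text{and}\qquad 1-x_l(A^{ij}).$$
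Let $K\ge\max\{K_0,2\}$ be a constant, large enough for Claim 2 below. For large enough $H$, there is a homogeneous set
$$J=\{i_1<j_1<\dots<i_K<j_K\}.$$
Call $\{i_k,j_k\}$ the $k$-th *block*, and write $B_k=B^{j_k}$ and $A_k=A^{i_kj_k}$. These two states are close. In both of them, (3) holds for all indices in earlier blocks. In $B_k$ it also holds for $i_k$.

*Claim* 1. For every $k$ and every index $l$ in a block later than $k$,
$$x_l(B_k)>\theta\qquad\text{and}\qquad 1-x_l(A_k)>\theta.$$

*Proof.* If the first inequality fails once, it always fails, by homogeneity. In state $B_k$ we then have $x_{j_k}\ge P$, while $x_{j_h}\le\theta\le P-d$ for every $h\neq k$. The states $B_k$ have margin $d$ with respect to the forms $x_{j_k}$, contradicting Lemma 5. For the second inequality, use the states $A_k$ and the forms $1-x_{i_k}$. □

Let $M$ be the first-layer selector for $\{x_l,\,1-x_l:l\in J\}$. Call its actions $x_l$ *positive* and its actions $1-x_l$ *negative*. Let $\psi_k\in\Phi_1$ be the probability of the four actions belonging to block $k$.

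*Claim* 2. Put $\mu=0.16$ in (A) and (B), and $\mu=\lambda$ in (C). If $K$ is a sufficiently large constant, then some $k$ has $\psi_k(B_k)<\mu$ and $\psi_k(A_k)<\mu$.

*Proof.* Otherwise, either $\psi_k(B_k)\ge\mu$ for at least $K/2$ indices, or $\psi_k(A_k)\ge\mu$ for at least $K/2$ indices. Since $\mu>d$, Lemma 3 then gives $K_0$ states near $z$ with margin $d$. This contradicts Lemma 5. □

### 8.2 The contradiction

Fix $k$ as in Claim 2.

**Setting (B)** Take an index $l$ in the second block. Claim 1 gives $x_l(B_1)>2/3$ and $x_l(A_1)<1/3$. This contradicts (1), since $A_1$ and $B_1$ are close.

**Setting (C)** In both $B_k$ and $A_k$, some action of $M$ has payoff $1$. So actions with payoff below $1-\epsilon$ are not played. Recall that $1-\lambda<1-\epsilon$ and $d<1/2<1-\epsilon$.

In $B_k$, no negative action is played. Those with index smaller than $j_k$ are excluded by (3). The one with index $j_k$ has payoff $0$. The later ones have payoff below $d$, by Claim 1.

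The positive actions thus have total probability $1$ in $B_k$. By (1), they have total probability greater than $\lambda$ in $A_k$.

In $A_k$, however, the positive actions of earlier blocks are excluded by (3), and those of later blocks by Claim 1. Hence $\psi_k(A_k)>\lambda$, contradicting Claim 2.

**Setting (A)** Let $1/2+s$ and $1/2+s'$ be the right endpoints of the two cells in the common color. By Claim 1, $s,s'>0.1$. For an index $l$ in the second block,
$$x_l(B_1)-x_l(A_1)>s+s'-0.002.$$
So (2) gives $s+s'<0.304$. Set
$$u=s-0.052,\qquad u'=s'-0.052.$$
Then $u,u'>0$ and $u+u'<0.2$.

Consider $M$ in state $B_k$, where its best payoff is at least $3/4$. Let $e$ be the probability of the actions in earlier blocks. Let $y_+$ and $y_-$ be the probabilities of the positive and negative actions in later blocks. The payoffs of these three groups are at most $0.552$, $\,1/2+s$, and $1/2-s+0.001$, respectively. By Claim 2, $e+y_++y_->0.84$.

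Regrets are nonnegative, so we may ignore the actions of block $k$. Validity of $M$ gives
$$\begin{aligned}\tfrac18&\ \ge\ 0.198\,e+(0.25-s)\,y_++(0.249+s)\,y_-\\ &\ \ge\ 0.198\,(e+y_++y_-)-u\,(y_+-y_-).\end{aligned}$$
Since $0.198\cdot0.84-0.125>0.04$, we obtain
$$y_+-y_->0.04/u.$$

Let $y'_+$ and $y'_-$ be the probabilities of the same two sets of actions in state $A_k$. The same calculation, with the positive and negative actions exchanged, gives $y'_--y'_+>0.04/u'$. Adding the two inequalities,
$$(y_+-y'_+)+(y'_--y_-)\ >\ 0.04\left(\frac1u+\frac1{u'}\right)\ \ge\ \frac{0.16}{u+u'}\ >\ 0.8 .$$
Each bracket on the left is the change in a probe between two close states. By (2), their sum is less than $0.604$. This contradiction completes the proof of Proposition 2. □

### 8.3 Completing the proofs of Theorems 1–3

Given a PURE-CIRCUIT instance, represent each node by a wire and implement NOT and AND by Lemma 1. Implement PURIFY by a splitter, taking $o_1$ and $\mathrm{NOT}(o_0)$ as the two outputs.

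If the input has value $b\in\{0,1\}$, then $o_b$ has value $1$, and therefore $o_{1-b}$ has value $0$. Both outputs then have value $b$. For an arbitrary input, some $o_b$ has value $0$, so at least one output has a value in $\{0,1\}$. Hence $\mathrm{NET}(\{\text{splitter}\})$ is PPAD-hard in every setting, even with bounded total degree.

In (B) and (C), Proposition 2 and Lemma 2 eliminate the splitters and preserve bounded total degree. All selectors have a bounded number of actions. This proves Theorems 2 and 3.

In (A), Proposition 2 and Lemma 2 replace the splitters by comparators. Proposition 1 and Lemma 2 then eliminate the 700 comparator types, one at a time. These later steps use only standard tests, so they introduce no new gate types. We have composed a constant number of polynomial-time reductions.

It remains to bound the number of actions and the incoming degree independently of $\epsilon$. The selector gadgets depend only on the absolute constants $H$. Every other player has at most three actions and reads at most three forms. Every gate input is a wire or a probe of the splitter gadget, and so depends on at most two players. Both quantities are therefore bounded by an absolute constant. This proves Theorem 1. □

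## 9 Why 1/8?

Consider players arranged in stages $0,1,\dots,T$, with arbitrarily many players and actions in each stage. A player in stage $t\ge1$ may depend on stage $t-1$ and on earlier players of stage $t$.

**Proposition 3.** *Let $\epsilon>1/8$ and $T\ge4/(8\epsilon-1)$. Any two profiles of stage $0$ can be extended so that all players in stages $1,\dots,T$ have expected regret at most $\epsilon$, and the two extensions agree on stage $T$.*

*Proof.* Suppose that each player on whom a given player depends has two strategies at total variation distance at most $\Delta$, where $0<\Delta\le1$. Then each of her payoffs changes by at most $\Delta$ between the two profiles.

Let $a$ and $a'$ be her best responses to the two profiles. Let $r$ be the regret of $a'$ in the first profile, and $r'$ the regret of $a$ in the second. Then $r+r'\le2\Delta$. If $r$ or $r'$ is at most $\epsilon$, she can use the same action in both profiles.

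Otherwise she mixes $a$ and $a'$. She may put probability up to $\epsilon/r$ on $a'$ in the first profile, and up to $\epsilon/r'$ on $a$ in the second. Her two strategies can thus be chosen at distance at most
$$\max\left\{0,\,1-\frac\epsilon r-\frac\epsilon{r'}\right\}\le\max\left\{0,\,1-\frac{2\epsilon}\Delta\right\}\le\max\left\{0,\,\Delta-\left(2\epsilon-\frac14\right)\right\}.$$
The last step uses $\Delta(1-\Delta)\le1/4$ and $\Delta\le 1$.

Processing the players in order, the largest distance drops by at least $2\epsilon-1/4$ per stage until it reaches zero. From then on, the players use common best responses. □

Consequently, for $\epsilon>1/8$ no acyclic gadget can force each of two disjoint nonempty sets of profiles to be mapped into itself, since a long chain of such gadgets would contradict Proposition 3. Hardness beyond $1/8$ would have to do without such a gadget. Where the true threshold lies between $1/8$ and $1/2$ remains open.
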